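# Exponential Lower Bounds for Generalized Variational Inequalities with a Hidden Near-Identity Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained generalized variational inequalities in $\mathbb R^d$ whose operator $f$ is inverse strongly $\varphi$-monotone, where $\varphi-I$ is $\delta$-Lipschitz and $0<\delta<1$. If $\varphi$ and its inverse are available, $O(d\log(1/\varepsilon))$ evaluations of $f$ give residual $\varepsilon$. We show that, if only $f$ is available, then for every fixed $\delta$ randomized algorithms need $2^d$ evaluations at an accuracy with $\log(1/\varepsilon)=O(d^2)$. In fixed dimension they need $(\log(1/\varepsilon))^{d-o(1)}$ evaluations, and this exponent is attained for $d=2$. We also prove that a bound polynomial in $d$ and $\log(1/\varepsilon)$ exists exactly when $\delta$ is at most a fixed positive power of $\varepsilon$.

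## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $f,g:C\to H$ and $\varphi,T:C\to C$. Zhu, Shahzad, and Asiri [1] studied the problem of finding $u$ with

$$u\in \mathrm{GVI}(C,f,\varphi),\qquad \varphi(u)\in \mathrm{VI}(C,g)\cap\mathrm{Fix}(T). \tag{1}$$

Here $\mathrm{GVI}(C,f,\varphi)$ consists of the points $u\in C$ with $\langle f(u),\varphi(x)-\varphi(u)\rangle\ge0$ for all $x\in C$ (see [2]), and $\mathrm{VI}(C,g)=\mathrm{GVI}(C,g,I)$. Their strong convergence theorem assumes that $\varphi$ is a weakly continuous, strongly monotone surjection and that $f$ is inverse strongly $\varphi$-monotone.

Every step of their algorithm evaluates and inverts $\varphi$. Yet for $C=H$ we have $\mathrm{GVI}(C,f,\varphi)=f^{-1}(0)$, which does not involve $\varphi$. One may therefore hope to remove $\varphi$ from the algorithm at little cost, at least when it is close to the identity. We show that at high accuracy the cost is exponential in the dimension.

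Take $C=H=\mathbb R^d$ and $0<\delta<1$. Let $\mathcal F(d,\delta)$ be the class of operators $f$ that have a zero in the closed unit ball and admit a map $\varphi$ such that, for all $x,y$,

$$\|\varphi(x)-\varphi(y)-(x-y)\|\le\delta\|x-y\|, \tag{2}$$

$$\langle f(x)-f(y),\varphi(x)-\varphi(y)\rangle\ge\|f(x)-f(y)\|^2. \tag{3}$$

Such a $\varphi$ is a $(1-\delta)$-strongly monotone homeomorphism of $\mathbb R^d$, as required in [1].

An algorithm knows $d,\delta,\varepsilon$, evaluates $f$ exactly at adaptively chosen points, and may compute without restriction between evaluations. It succeeds if one of these points satisfies $\|f(x)\|\le\varepsilon$. Let $N(d,\delta,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm succeeds on all of $\mathcal F(d,\delta)$. Define $N^{\rm ran}\le N$ in the same way for randomized algorithms with success probability at least $1/2$. We prove the following.

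* $N^{\rm ran}\ge2^d$ whenever $\varepsilon\le\delta^{6d}e^{-84d^2}$.
* For fixed $d$ and $\delta$, $N^{\rm ran}=\Omega\big((\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))^d\big)$. For $d=2$, $N=O(\ln^2(1/\varepsilon))$. In particular, no method has a uniform linear rate, even in the plane.
* A bound polynomial in $d$ and $\ln(1/\varepsilon)$ holds if and only if $\delta\le\varepsilon^\gamma$ for some fixed $\gamma>0$ and all small $\varepsilon$.
* Let $\delta=\varepsilon^\gamma$ and $\varepsilon=d^{-c}$, with $c$ large. Up to logarithmic factors, the complexity is $d$ for $\gamma\ge1/2$ and $d^2$ for $1/4\le\gamma<1/2$.

Cutting-plane methods solve convex and monotone problems with a number of evaluations polynomial in $d$ and $\ln(1/\varepsilon)$ [3, 4]. Anagnostides et al. [5] extended this guarantee to the Minty condition; see also [6]. Our results show that it does not survive an arbitrarily small, fixed, unknown change of variables. The methods for hidden monotone problems in [7, 8] use the change of variables and its Jacobian. Exponential lower bounds are classical for general Brouwer problems [9], where no structure like (2) and (3) is required.

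The closest construction we know is the herringbone of Etessami et al. [10], which forces two nested binary searches for Tarski fixed points in the plane. We borrow its idea that a coarse search should advance only after a fine search has been completed. Here any number of levels can be nested. The use of a maximum to reveal one coordinate at a time goes back to Nemirovsky and Yudin [3].

## 2. Preliminaries

We write $\mathrm{proj}_K$ for the projection onto a closed convex set $K$ and recall that it is firmly nonexpansive. For two points $x,y$ and a map $A$, we write $\Delta x=x-y$ and $\Delta A=A(x)-A(y)$. By (2) and (3), both $\varphi$ and $f$ are $2$-Lipschitz, and

$$\|\Delta f\|^2\le\langle\Delta f,\Delta x\rangle+\delta\|\Delta f\|\,\|\Delta x\|. \tag{4}$$

The class $\mathcal F(d,\delta)$ increases with $\delta$. All algorithms are assumed measurable.

**Lemma 1.** *Let $c_1,\dots,c_d>0$, $K=\{v:\sum_\alpha|v_\alpha|/c_\alpha\le1\}$, and $v=\mathrm{proj}_K(p)$.*

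*(i) Always $v_\alpha p_\alpha\ge0$. If $v_\alpha=0$, then replacing $p_\alpha$ by $0$ does not change $v$.*

*(ii) If $v_\alpha\ne0$, then $|p_\beta|\le c_\alpha|p_\alpha|/c_\beta+c_\beta$ for every $\beta$.*

*(iii) If $\|v\|<\min_\alpha c_\alpha/\sqrt d$, then $v=p$.*

*Proof.* By the Karush–Kuhn–Tucker conditions, $v\in K$ is the projection of $p$ exactly when

$$v_\alpha=\mathrm{sgn}(p_\alpha)\,(|p_\alpha|-\theta/c_\alpha)_+\quad\text{for all }\alpha,$$

where $\theta\ge0$, and $\theta=0$ unless $\sum_\alpha|v_\alpha|/c_\alpha=1$. This gives (i) and (iii). For (ii), note that $\theta<c_\alpha|p_\alpha|$ and $|p_\beta|-\theta/c_\beta\le|v_\beta|\le c_\beta$. ∎

**Lemma 2** ([11]). *There are continuous functions $\pi_v:\mathbb R^d\to[0,1]$, $v\in\mathbb Z^d$, with sum $1$ and the following properties. At most $d+1$ of them are positive at any point. If $\pi_v(x)>0$, then $\|x-v\|_\infty\le1$. If $|s_v|\le1$ for all $v$, then $\sum_vs_v\pi_v$ is $2\sqrt d$-Lipschitz.*

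These are the barycentric coordinates of Freudenthal's triangulation. The last property holds because, on each simplex, every partial derivative is a difference of two of the $s_v$.

**Lemma 3** ([12]). *If the boundary of a half-space passes through the center of gravity of a convex body, then the half-space contains at most the fraction $1-1/e$ of its volume.*

## 3. Main Results

We first construct the hard instances. Fix positive integers $k,D,b$ with $kD\le d$ and $Db\ge2$. There will be $k$ levels, each with at least $D$ coordinates and with $b$ length scales. Put

$$Q=(Db)^k,\qquad n=100d^4bQ^2,\qquad q=\delta/n^2. \tag{5}$$

**Example 4.** Partition $\{1,\dots,d\}$ into blocks $B_1,\dots,B_k$, each of size at least $D$. Assign to $B_i$ the set of scales $S_i=\{(i-1)b+1,\dots,ib\}$. For $1\le j\le kb+1$ and $1\le i\le k+1$, set

$$w_j=\frac{q^{kb+1-j}}{\delta},\qquad r_j=nw_j,\qquad h_j=\frac{2db\,r_j}{\delta},\qquad u_i=w_{(i-1)b+1}.$$

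Define weights by $a_1=u_1/2$ and $a_i=q^{2b}a_{i-1}/2$. Let $K$ be the set in Lemma 1 with $c_\alpha=a_i$ for $\alpha\in B_i$.

For $\alpha\in B_i$, $j\in S_i$, and $v\in\mathbb Z^d$, choose independent *secrets* $s_{\alpha,j,v}$, uniformly distributed on $[-1,1]$. Define

$$m_\alpha(x)=\sum_{j\in S_i}r_j\sum_{v}s_{\alpha,j,v}\,\pi_v(x/h_j),\qquad \varphi=I-m,\qquad f=\mathrm{proj}_K\circ\varphi. \tag{6}$$

By Lemma 2, each $m_\alpha$ is $\delta/\sqrt d$-Lipschitz, so (2) holds. Firm nonexpansiveness gives (3). The unique zero $x^*$ of $f$ is the fixed point of $m$, and $\|x^*\|\le\sqrt d\,b\,r_{kb}=\sqrt d\,b/n\le1$. Hence $f\in\mathcal F(d,\delta)$ for every choice of the secrets.

With $g=T=I$, these operators meet the hypotheses of [1, Theorem 6], and $x^*$ is the unique solution of (1). Any point within $\varepsilon/2$ of $x^*$ has residual at most $\varepsilon$. Thus the next theorem also limits methods for (1) that have no access to $\varphi$.

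**Theorem 5.** *With the notation (5), we have $N^{\rm ran}(d,\delta,\varepsilon)\ge(Db)^k$ in each of the following cases:*

*(i) $\varepsilon\le\delta^{\,b(3k-2)-1}n^{-6bk}$;*

*(ii) $b=1$, $k\ge2$, and $\varepsilon\le\delta^{\,3k-4}n^{-6k}$.*

*Proof.* We begin with (i). Consider a deterministic algorithm that evaluates the random operator (6) at $x^1,\dots,x^{Q-1}$. We show that it succeeds with probability less than $1/2$. Averaging over the random choices of a randomized algorithm then gives the assertion.

Say that $x$ *touches* $v$ at scale $j$ if $\pi_v(x/h_j)>0$. Let $v_j(x)$ maximize $\pi_v(x/h_j)$, with ties broken lexicographically. Its weight is at least $1/(d+1)$.

The secret $s_{\alpha,j,v}$ is *exposed* at time $t$ if $x^t$ touches $v$ at scale $j$ and $f_\alpha(x^t)\ne0$. Time $t$ is *$(\alpha,j)$-fresh* if $s_{\alpha,j,v_j(x^t)}$ was not exposed at any earlier time.

*Step 1: fresh coordinates avoid ties.* Let $\mathcal G$ be the event that, for all $(\alpha,j)$ and all $(\alpha,j)$-fresh times $t$,

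$$|\varphi_\alpha(x^t)|>2w_j,\qquad \big|\,|\varphi_\alpha(x^t)|-|\varphi_\beta(x^t)|\,\big|>2w_j\quad(\beta\ne\alpha). \tag{7}$$

Fix one secret $s=s_{\alpha,j,v}$ and condition on all the others. Run the algorithm with a modified oracle, which replaces $\varphi_\alpha(x)$ by $0$ before projecting whenever $x$ touches $v$ at scale $j$. The resulting queries $\tilde x^t$ do not depend on $s$. By Lemma 1(i), the modified and true oracles give the same answers until $s$ is exposed. Therefore $x^t=\tilde x^t$ whenever $s$ was not exposed before time $t$.

Suppose that $v_j(\tilde x^t)=v$. Then $\varphi_\alpha(\tilde x^t)$ is uniform on an interval of length at least $2r_j/(d+1)\ge r_j/d$, while the other coordinates of $\varphi(\tilde x^t)$ are fixed. The values violating (7) lie in at most $2d$ intervals of length $4w_j$. They have probability at most $8d^2/n$.

The two runs agree up to and including the first query that touches $v$ at scale $j$. So such a query occurs in one run exactly when it occurs in the other. It follows that the probability that (7) fails at some $(\alpha,j)$-fresh time with $v_j(x^t)=v$ is at most

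$$\frac{8d^2Q}{n}\;\mathbb P(\text{some }x^t\text{ touches }v\text{ at scale }j).$$

At each scale, at most $(d+1)Q\le2dQ$ nodes are touched, and there are $db$ pairs $(\alpha,j)$. Summing gives

$$\mathbb P(\mathcal G^c)\le16d^4bQ^2/n=0.16. \tag{8}$$

*Step 2: the costs of the levels multiply.* Assume $\mathcal G$. We prove the following by induction on $i=1,\dots,k$.

> **Claim.** If $|\varphi_\alpha(x^t)|\le u_i$ for all $\alpha\in B_i$, then at least $(Db)^i$ times $t'\le t$ satisfy $\|x^{t'}-x^t\|\le u_{i+1}/4$.

Fix $\alpha\in B_i$ and $j\in S_i$. Since $u_i\le w_j$, (7) shows that $t$ is not $(\alpha,j)$-fresh. Pass to an earlier time at which $s_{\alpha,j,v_j(x^t)}$ was exposed. If that time is not $(\alpha,j)$-fresh, repeat the operation from it. This ends at an $(\alpha,j)$-fresh time whose query $z=z_{\alpha,j}$ satisfies $f_\alpha(z)\ne0$.

Consecutive queries in this chain touch a common node at scale $j$. Hence

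$$\|z-x^t\|\le2\sqrt d\,Qh_j=\frac{4d^{3/2}bQ}{n}\,w_{j+1}\le\frac{w_{j+1}}{10}. \tag{9}$$

As $\varphi$ is $2$-Lipschitz, it follows that

$$|\varphi_\beta(z)|\le u_i+w_{j+1}/5\le w_{j+1}/2\qquad(\beta\in B_i). \tag{10}$$

For $\beta\in B_i$, Lemma 1(ii) gives $|\varphi_\beta(z)|\le|\varphi_\alpha(z)|+a_i$. Since $a_i\le w_j$, (7) yields

$$|\varphi_\alpha(z)|>2w_j,\qquad|\varphi_\alpha(z)|-|\varphi_\beta(z)|>2w_j\quad(\beta\in B_i\setminus\{\alpha\}). \tag{11}$$

We check that points belonging to distinct pairs $(\alpha,j)$ and $(\alpha',j')$ are more than $u_i/2$ apart.

* If $j<j'$, then $|\varphi_{\alpha'}|$ is at most $w_{j'}/2$ at $z_{\alpha,j}$ by (10), and exceeds $2w_{j'}$ at $z_{\alpha',j'}$ by (11). The distance therefore exceeds $3w_{j'}/4$.
* If $j=j'$ and $\alpha\ne\alpha'$, then by (11) the $4$-Lipschitz function $|\varphi_\alpha|-|\varphi_{\alpha'}|$ changes by more than $4w_j$ between the two points. The distance therefore exceeds $w_j$.

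Thus the closed balls of radius $u_i/4$ about the points $z_{\alpha,j}$ are disjoint, and there are at least $Db$ of them. By (9), they lie within distance $u_{i+1}/10+u_i/4\le u_{i+1}/4$ of $x^t$. This proves the claim for $i=1$.

For $i\ge2$ and $\beta\in B_{i-1}$, Lemma 1(ii) and (10) give

$$|\varphi_\beta(z_{\alpha,j})|\le\frac{a_i}{a_{i-1}}u_{i+1}+a_{i-1}\le u_{i-1}. \tag{12}$$

By the induction hypothesis, each ball contains at least $(Db)^{i-1}$ queries made up to time $t$. The claim follows.

*Step 3: conclusion of (i).* We have

$$a_k=2^{-k}\delta^{\,b(3k-2)-1}n^{-6bk+4b}.$$

Since $Q\ge2^k$, assumption (i) gives $\varepsilon<a_k/\sqrt d$. If $\|f(x^t)\|\le\varepsilon$, then Lemma 1(iii) shows that $\|\varphi(x^t)\|\le\varepsilon\le u_k$. On $\mathcal G$, the claim would produce $Q$ queries, which is impossible. By (8), the success probability is at most $0.16$.

*Step 4: proof of (ii).* We change only the top level of Example 4. For $\alpha\in B_k$, let $m_\alpha=r_ks_\alpha$ be constant, with independent uniform secrets $s_\alpha\in[-1,1]$. Scale $k$ now has one node, which every query touches with weight $1$. We also replace $a_k$ by

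$$a_k=a_{k-1}u_{k-1}/4=2^{-k-1}\delta^{\,3k-4}n^{-6k+4}.$$

Assumption (ii) gives $2\varepsilon<a_k/\sqrt d$.

Suppose first that all queries lie in the slab $\Sigma=\{x:|x_\alpha|\le1\text{ for }\alpha\in B_k\}$. Step 1 and the claim for $i<k$ are unchanged. At level $k$ there is only one scale, so the separation of the points $z_{\alpha,k}$ uses only (11). On $\Sigma$ we have $|\varphi_\alpha|\le2$ for $\alpha\in B_k$, so the bound in (12) becomes $2a_k/a_{k-1}+a_{k-1}\le u_{k-1}$. On $\mathcal G$, reaching residual $2\varepsilon$ therefore still requires $Q$ queries.

To remove the restriction on the queries, we use Robinson's normal map [13]. Write $z=\mathrm{proj}_\Sigma(x)$ and $\nu=x-z$, and put

$$\tilde\varphi(x)=\varphi(z)+\nu=x-m(z),\qquad\tilde f(x)=\tfrac12\big(f(z)+\nu\big).$$

Then $\tilde\varphi$ satisfies (2), and $\tilde f(x^*)=0$. The vector $\nu$ is supported on $B_k$, and those components of $m$ are constant. With $f$ and $\varphi$ evaluated at the projected points, this gives $\langle\Delta\nu,\Delta\varphi\rangle=\langle\Delta\nu,\Delta z\rangle\ge0$. Hence

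$$2\langle\Delta\tilde f,\Delta\tilde\varphi\rangle\ge\|\Delta f\|^2+\langle\Delta f,\Delta\nu\rangle+\|\Delta\nu\|^2\ge2\|\Delta\tilde f\|^2,$$

so $\tilde f\in\mathcal F(d,\delta)$.

If $\nu_\alpha\ne0$, then $z_\alpha=\mathrm{sgn}\,\nu_\alpha$, and $\varphi_\alpha(z)$ has the same sign. By Lemma 1(i), $\langle f(z),\nu\rangle\ge0$, and so $\|f(z)\|\le2\|\tilde f(x)\|$. An algorithm reaching residual $\varepsilon$ for $\tilde f$ thus yields one reaching residual $2\varepsilon$ for $f$, with equally many queries, all in $\Sigma$. This proves (ii). ∎

We turn to upper bounds. Inexact resolvents are a standard tool for nonmonotone problems; see, for example, [14]. We nest $k$ of them and compute each by the center-of-gravity method [3].

Let $\delta\le1/4$ and $k\ge1$. For $0\le j\le k$, put

$$\ell_j=(\delta^2/2)^j,\qquad\tau_j=\tfrac34\ell_j,\qquad R_j=4^{k-j},\qquad\eta_j=\tfrac38\delta^{2k}(\delta^2/448)^{k-j}.$$

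**Algorithm 6.** The procedure $E_0(y)$ evaluates $f(y)$ and returns $y$. For $j\ge1$, the procedure $E_j(y)$ starts with the closed ball $P$ of center $y$ and radius $3R_j$, and repeats the following steps.

1. Let $z$ be the center of gravity of $P$. Compute $x=E_{j-1}(z)$ and $\xi=f(x)+\tau_j(z-y)$.
2. If $\|\xi\|\le\eta_j/7$, return $x$. Otherwise replace $P$ by $\{w\in P:\langle\xi,w-z\rangle\le0\}$.

The output is $E_k(0)$. Only $E_0$ makes new evaluations of $f$.

**Theorem 7.** *If $0<\delta\le1/4$, $k\ge1$, and $\varepsilon\ge\delta^{2k}$, then*

$$N(d,\delta,\varepsilon)\le\big(30\,dk\ln(1/\delta)\big)^k.$$

*Proof.* Let $x^*$ be a zero of $f$ with $\|x^*\|\le1$. Starting from $f_0=f$, we define maps $f_j$ with $f_j(x^*)=0$ and

$$\|\Delta f_j\|^2/\ell_j\le\langle\Delta f_j,\Delta y\rangle+\delta\|\Delta f_j\|\,\|\Delta y\|. \tag{13}$$

For $j=0$ this is (4). Inequality (13) implies that $f_j$ is $\frac54\ell_j$-Lipschitz and that $\langle\Delta f_j,\Delta y\rangle\ge-\frac14\ell_j\delta^2\|\Delta y\|^2$.

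Given $f_{j-1}$ and $y$, the map $A(z)=f_{j-1}(z)+\tau_j(z-y)$ is therefore $M$-Lipschitz and $\mu$-strongly monotone, where

$$M=2\ell_{j-1}\le2,\qquad\mu=\tau_j/3=\delta^2M/16.$$

Let $z^*=z^*(y)$ be its unique zero, and set $f_j(y)=f_{j-1}(z^*)=\tau_j(y-z^*)$. Then $f_j(x^*)=0$. Since $\Delta y=\Delta z^*+\Delta f_j/\tau_j$, inequality (13) for $f_{j-1}$ gives

$$\langle\Delta f_j,\Delta y\rangle\ge\frac{\|\Delta f_j\|^2}{\tau_j}-\delta\|\Delta f_j\|\Big(\|\Delta y\|+\frac{\|\Delta f_j\|}{\tau_j}\Big).$$

As $(1-\delta)/\tau_j\ge1/\ell_j$, this proves (13) for $f_j$.

We now show by induction that, if $\|y-x^*\|\le R_j$, then $E_j(y)$ returns a point $x$ with $\|f(x)-f_j(y)\|\le\eta_j$. This is clear for $j=0$. For $j\ge1$, each center $z$ satisfies $\|z-x^*\|\le4R_j=R_{j-1}$, so $\|\xi-A(z)\|\le\eta_{j-1}$. Put $t=\|z-z^*\|$.

If the procedure returns, then $\mu t\le\|A(z)\|\le2\eta_j/7$. Hence

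$$\|f(x)-f_j(y)\|=\|\xi-\tau_j(z-z^*)\|\le\eta_j.$$

If it cuts, then $Mt+\eta_{j-1}\ge\|\xi\|>64\eta_{j-1}/\delta^2$. It follows that $\mu t\ge2\eta_{j-1}$ and $\|\xi\|\le2Mt\le4t$. Every $w$ with $\|w-z^*\|\le\eta_{j-1}/4$ then satisfies

$$\langle\xi,z-w\rangle\ge\mu t^2-2\eta_{j-1}t\ge0.$$

So the ball of radius $\eta_{j-1}/4$ about $z^*$ survives every cut. It lies in the initial set $P$, because $\|z^*-y\|=\|f_j(y)\|/\tau_j\le\frac53R_j$. By Lemma 3, there are at most $2.2\,d\ln(12R_j/\eta_{j-1})$ cuts. Moreover,

$$12R_j/\eta_{j-1}\le32\cdot1792^k\,\delta^{-4k}\le\delta^{-12k}.$$

Thus $E_j$ terminates after at most $30dk\ln(1/\delta)$ calls to $E_{j-1}$.

Finally, the output has residual at most $\|f_k(0)\|+\eta_k\le\frac54\ell_k+\eta_k\le\delta^{2k}$. ∎

For comparison, suppose that $\varphi$ and $\varphi^{-1}$ are available, as in [1]. The operator $p\mapsto\frac12f(\varphi^{-1}(\varphi(0)+2p))$ belongs to $\mathcal F(d,\delta')$ for every $\delta'\in(0,1)$. For $\varepsilon\le1/8$, Theorem 7 with $k=1$ and $\delta'=\sqrt{\varepsilon/2}$ shows that $15d\ln(2/\varepsilon)$ evaluations of $f$ suffice.

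In the plane, two nested searches are enough for every $\delta$.

**Theorem 8.** *For each $\delta\in(0,1)$, $N(2,\delta,\varepsilon)=O(\ln^2(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Constants in this proof may depend on $\delta$. Fix a zero $x^*$ in the unit disc, and put $\theta=\arccos\delta$ and $\sigma=\sin(\theta/3)$. By (4),

$$\angle\big(f(x),x^*-x\big)\ge\theta\quad\text{whenever }f(x)\ne0. \tag{14}$$

We stop as soon as a query has residual at most $\varepsilon$.

Suppose that a known disc of radius $s$ contains $x^*$. Take two points of this disc at distance $2\ell\ge s/4$. We show that $O(\ln(1/\varepsilon))$ queries identify one of them that is more than $\sigma\ell$ away from $x^*$.

Choose orthonormal coordinates in which the points are $(\pm\ell,0)$, so that $\|x^*\|\le2s$. For $x=(0,t)$, write $f(x)=(v_1,v_2)$ and define

$$G(t)=\ell v_2+t|v_1|.$$

Let $t_0=2s/\sigma$. Seen from $(0,\pm t_0)$, the disc of radius $2s$ about the origin subtends the angle $2\theta/3$. If $G(t_0)<0$, then $f(0,t_0)$ points toward the segment joining $(\pm\ell,0)$, contrary to (14). Thus $G(t_0)\ge0$, and similarly $G(-t_0)\le0$.

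On $[-t_0,t_0]$, the function $G$ is $O(s)$-Lipschitz. Bisection therefore finds $t$ with $|G(t)|\le\sigma\ell\varepsilon$ in $O(\ln(1/\varepsilon))$ queries. For one of the two points, call it $c$, we have

$$f(x)=\frac{|v_1|}{\ell}(c-x)+\big(0,G(t)/\ell\big).$$

As $\|f(x)\|>\varepsilon$, the angle between $f(x)$ and $c-x$ is at most $\theta/3$. If $\|c-x^*\|\le\sigma\ell$, then the angle between $c-x$ and $x^*-x$ would also be at most $\theta/3$, since $\|c-x\|\ge\ell$. This contradicts (14), so $c$ is the required point.

Now take a $(\sigma s/8)$-net of the known disc with $O(1)$ points. While two remaining net points are at least $s/4$ apart, delete one by the procedure above. A net point nearest to $x^*$ is never deleted. At the end, $x^*$ is within $s/2$ of every remaining point. After $O(\ln(1/\varepsilon))$ such halvings, the center of the disc has residual at most $\varepsilon$. ∎

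**Corollary 9.** *Let $0<\delta<1$.*

*(i) If $\varepsilon\le\delta^{6d}e^{-84d^2}$, then $N^{\rm ran}(d,\delta,\varepsilon)\ge2^d$.*

*(ii) For fixed $d$ and $\delta$, as $\varepsilon\to0$,*

$$N^{\rm ran}(d,\delta,\varepsilon)=\Omega\bigg(\Big(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)^d\bigg).$$

*For $d=2$, both $N$ and $N^{\rm ran}$ equal $(\ln(1/\varepsilon))^{2+o(1)}$.*

*Proof.* Apply Theorem 5(i) with $D=1$ and $k=d$. For (i), take $b=2$, so that $n=200d^44^d\le e^{7d}$. For (ii), note that $n=100d^4b^{2d+1}$. We may therefore take $b=\lfloor c\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\rfloor$ with a small constant $c=c(d,\delta)>0$. Theorem 8 gives the last assertion. ∎

**Corollary 10.** *Let $\delta(\varepsilon)\in(0,1)$. The following are equivalent.*

*(i) $N(d,\delta(\varepsilon),\varepsilon)$ is bounded by a polynomial in $d$ and $\ln(1/\varepsilon)$, for all $d$ and all small $\varepsilon$.*

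*(ii) The same holds for $N^{\rm ran}$.*

*(iii) There is $\gamma>0$ such that $\delta(\varepsilon)\le\varepsilon^\gamma$ for all small $\varepsilon$.*

*Proof.* Theorem 7 with $\delta=\varepsilon^\gamma$ and $k=\lceil1/(2\gamma)\rceil$ shows that (iii) implies (i). Clearly (i) implies (ii).

Suppose that (iii) fails, and fix $k$. There are arbitrarily small $\varepsilon$ with $\delta(\varepsilon)>\varepsilon^{1/(6k)}$. Take $b=1$, $D=\lceil\ln(1/\varepsilon)\rceil$, and $d=kD$. When such an $\varepsilon$ is small enough, both $\delta^{3k-3}$ and $n^{-6k}$ are at least $\sqrt\varepsilon$. Theorem 5(i) then gives $N^{\rm ran}\ge D^k$. Since $k$ is arbitrary, (ii) fails. ∎

**Corollary 11.** *Fix $\gamma>0$ and a sufficiently large constant $c\ge c_0(\gamma)$. Let $\varepsilon=d^{-c}$ and $\delta=\varepsilon^\gamma$, and put*

$$k_-=\Big\lceil\frac{1+\gamma}{3\gamma}\Big\rceil,\qquad k_+=\Big\lceil\frac1{2\gamma}\Big\rceil.$$

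*As $d\to\infty$, we have $N^{\rm ran}=\Omega(d^{k_-})$ and $N=O((d\ln d)^{k_+})$. Up to logarithmic factors, both complexities are therefore $d$ for $\gamma\ge1/2$, $d^2$ for $1/4\le\gamma<1/2$, and $d^3$ for $1/6\le\gamma<1/5$.*

*Proof.* The upper bound is Theorem 7. For the lower bound, take $k=k_-$, $b=1$, and $D=\lfloor d/k\rfloor$. Then $(3k-4)\gamma<1$ and $n\le100d^{2k+4}$. For large $c$, Theorem 5(ii) applies if $k\ge2$, and Theorem 5(i) applies if $k=1$. ∎

**Remark 12.** We do not determine the exact degree in Corollary 11 when $k_-<k_+$, nor whether the exponent $d$ in Corollary 9(ii) is attained for $d\ge3$. Our lower bounds concern high accuracy and do not exclude bounds polynomial in $1/\varepsilon$.
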